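\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prn}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{crr}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exm}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\defem}[1]{\textbf{#1}}

\begin{document}

\begin{abstract}
We find all symmetric real functions of finite probability vectors that are
continuous on every simplex, open or closed, and satisfy
$H(p\otimes p')=H(p)+H(p')$. Such an \defem{additive entropy} is specified by its
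values on truncated geometric distributions, which obey a cocycle equation, and by
a sequence of continuous functions on recursively constructed cells, which are
arbitrary except for their boundary values. In particular, every symmetric
measurable function agrees with a single continuous additive entropy outside a set
of arbitrarily small measure in each simplex of positive dimension. This completes
Paszkiewicz and Sobieszek's description of the continuous additive entropies of
partitions of a nonatomic space. The proof rests on the Bombieri--Zannier theorem on
common roots of sparse polynomials.
\end{abstract}

\title{A description of all continuous additive entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Let $\Delta_n$ be the simplex of probability vectors $p=(p_1,\dots,p_n)$, and let
$\Delta_n^\circ$ consist of those with positive entries. A symmetric real function
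$H$ on $\bigcup_n\Delta_n^\circ$ is an \defem{additive entropy} if
\begin{equation}\label{eq:add}
 H(p\otimes p')=H(p)+H(p'),\qquad p\otimes p'=(p_ip'_j)_{i,j}.
\end{equation}
(Logarithms are to base $2$, and a vector with zero entries is identified with the
vector obtained by deleting them.) Shannon entropy is the first example.
R\'enyi~\cite{R} noticed that it is not the only continuous one, and gave the family
that bears his name.

The known characterisations add a further condition to~\eqref{eq:add}. A mean value
property leads to R\'enyi entropies, see~\cite{AD}. Subadditivity leads to
combinations of Shannon and Hartley entropies~\cite{AFN}. Smooth entropies of the
shape $g(\sum h(p_i))$ are treated in~\cite{ET}. The broadest result of this kind
says that a Schur concave additive entropy is a mixture of R\'enyi entropies. It
follows from the work of Mu, Pomatto, Strack and Tamuz~\cite{MPST} and of Gour and
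Tomamichel~\cite{GT}, see also~\cite{RHT}.\footnote{For laws on the line with all
moments finite, a suitable continuity assumption is enough by itself: by a theorem of
Mattner~\cite{M}, the continuous functionals that are additive under convolution are
the linear combinations of cumulants.}

Paszkiewicz and Sobieszek~\cite{PS} asked what additivity and continuity give with no
further condition. They considered continuous functions $I$ of the finite partitions
of a nonatomic probability space $(\Omega,\Sigma,P)$ that are additive on independent
partitions, and proved that
\begin{equation}\label{eq:PS}
 I(A_1,\dots,A_n)=H\bigl(P(A_1),\dots,P(A_n)\bigr)+\sum_i\m(A_i)\log\tfrac1{P(A_i)},
\end{equation}
where $\m\ll P$ is a signed measure and $H$ is a continuous additive entropy. A
version without continuity is given in~\cite{So}. The first summand remained
undescribed. Every example of it in~\cite{PS} is a linear functional of the R\'enyi
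entropies.

We describe that summand here. One family of relations is easy to see. Let $\g(n,a)$,
$a\ge0$, be the \defem{geometric} probability vector proportional to
$(1,2^{-a},\dots,2^{-(n-1)a})$. Since $\g(m,a)\otimes\g(n,ma)$ is a rearrangement of
$\g(mn,a)$, the function $c(n,a)=H(\g(n,a))$ satisfies
\begin{equation}\label{eq:cocycle}
 c(mn,a)=c(m,a)+c(n,ma).
\end{equation}
It turns out that everything else amounts to boundary conditions. To say this, we let
$H$ act on formal quotients of vectors by $H(p/p')=H(p)-H(p')$. Our main result,
Theorem~\ref{thm:main}, can be summarised as follows.

\begin{quote}
There are sets $C_1,C_2,\dots$ of formal quotients, each a finite union of open
cells, such that every continuous additive entropy is obtained exactly once by the
following procedure. Choose a continuous solution of~\eqref{eq:cocycle}. Then, for
$j=1,2,\dots$, choose any continuous function on the closure of $C_j$ whose boundary
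values are the ones forced by the earlier choices. Such a function always exists. For
each $n\ge3$, one of these steps prescribes $H$ on all of $\Delta_n^\circ$ outside
finitely many hypersurfaces $p_1^{k_1}\cdots p_n^{k_n}=1$.
\end{quote}

This holds for continuity on the open simplices. It also holds for continuity on the
closed ones, provided we require $c(n,a)\to0$ as $a\to\infty$ and take closures in
the corresponding topology.

It follows that additivity and continuity say nothing about the value of an entropy
at a typical distribution. Any symmetric measurable function becomes a continuous
additive entropy after a change on a set of arbitrarily small measure in each
$\Delta_n$, $n\ge2$ (Theorem~\ref{thm:lusin}). Much of this freedom survives if we
also require $0\le H\le\log n$ on $\Delta_n$, with the maximum at the uniform vector,
so that the first three Shannon--Khinchin axioms hold. On compact subsets of a large
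open set, every small continuous symmetric perturbation of a R\'enyi entropy of order
$0<\alpha<1$ extends to such an entropy (Theorem~\ref{thm:bounded}).

Since product vectors form a thin subset of $\Delta_n$, one might hope to define $H$
by a simple induction on $n$. The obstacle is that any identity
$p^{(1)}\otimes\dots\otimes p^{(k)}=r^{(1)}\otimes\dots\otimes r^{(l)}$, however long,
constrains the values of $H$ on the short vectors that occur in it. Such identities
could conceivably involve a dense subset of $\Delta_n$, and then continuity would
spread the constraints everywhere. Excluding this is a question of number theory. The
proof has three parts.
\begin{enumerate}[I.]
\item (Lemmas~\ref{lem:ritt}--\ref{lem:three}, Propositions~\ref{prn:dictionary}
 and~\ref{prn:cocycle}.) Probability vectors are encoded as polynomials with real
 exponents. Following Ritt~\cite{Ri}, these split into primes and a cyclotomic part,
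 and the cyclotomic part accounts for~\eqref{eq:cocycle}.
\item (Lemmas~\ref{lem:noncyc} and~\ref{lem:inherit}.) When the exponents vary,
 accidental common primes occur only on finitely many hyperplanes. We deduce this
 from a theorem of Bombieri and Zannier, by the descent used for integer exponents by
 Filaseta, Granville and Schinzel~\cite{FGS}.
\item (Section~4.) The primes are adjoined one family at a time, in such a way that
 each step is a Tietze extension problem.
\end{enumerate}
Section~5 treats bounded entropies, the case of three outcomes, where the exceptional
set is found explicitly, and partitions.

\section{Basic notions and notation}

As in~\cite{PS}, there are two notions of continuity. We treat them together. Unless
one is named, each statement holds for either of them, used consistently.

\begin{dfn}
An additive entropy is \defem{open-domain continuous} if it is continuous on every
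$\Delta_n^\circ$, and \defem{closed-domain continuous} if it is continuous on every
$\Delta_n$. A \defem{cocycle} is a real function $c(n,a)$, $n=1,2,\dots$, $a\ge0$,
satisfying~\eqref{eq:cocycle}. It is open-domain continuous if every $c(n,\cdot)$ is
continuous on $[0,\infty)$, and closed-domain continuous if moreover $c(n,a)\to0$ as
$a\to\infty$.
\end{dfn}

\begin{exm}
The R\'enyi entropies $R_\alpha(p)=\frac1{1-\alpha}\log\sum p_i^\alpha$, for
$0<\alpha\ne1$, and the Shannon entropy $R_1$ are closed-domain continuous additive
entropies.
\end{exm}

\begin{exm}\label{exm:phi}
If $\phi\colon[0,\infty)\to\R$ is continuous and has compact support, then
$\phi(na)-\phi(a)$ is a closed-domain continuous cocycle.
\end{exm}

Let $\Rg$ be the ring of finite sums $f=\sum_{a\in A}\kappa_at^a$ with real exponents
and nonzero rational coefficients. Its units are the monomials. Any finitely many of
its elements lie in a ring of Laurent polynomials in $t^{a_1},\dots,t^{a_r}$, with
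$a_1,\dots,a_r$ linearly independent over $\Q$.

For $f\ne0$ let $\Lambda(f)\subset\R$ be the $\Q$-linear span of $A-A$. Its dimension
is the \defem{rank} of $f$. The Newton polytope of a product is the sum of the Newton
polytopes of the factors, so
\begin{equation}\label{eq:span}
 \Lambda(fg)=\Lambda(f)+\Lambda(g).
\end{equation}
An element is \defem{cyclotomic} if it is a unit times a finite, possibly empty,
product of elements $\Phi_m(t^a)$, where $a>0$ and $\Phi_m$ is a cyclotomic
polynomial. Factoring in a Laurent ring shows that divisors of cyclotomic elements are
cyclotomic.

To a probability vector we assign
\[
 f_p:=\sum_{p_i>0}t^{\log(p_{\max}/p_i)},\qquad\text{so that}\qquad
 f_p(2^{-s})=\sum_{p_i>0}(p_i/p_{\max})^s .
\]
This identifies vectors, up to order, with the elements of $\Rg$ that have positive
integer coefficients and least exponent $0$. Clearly $f_{p\otimes p'}=f_pf_{p'}$.

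\begin{dfn}
Let $\M$ be the multiplicative monoid of those $f\in\Rg$ that divide some $f_p$, have
least exponent $0$, and satisfy $f(1)>0$. Let $\M_0$ consist of its cyclotomic
elements. A real function $H$ on a submonoid of $\M$ is \defem{additive} if
$H(fg)=H(f)+H(g)$.
\end{dfn}

An element of $\M$ has no zeros in $t>0$, and so it is positive there.

Let $V(f)$ be the finite-dimensional real space of $\Q$-linear maps
$\Lambda(f)\to\R$. A \defem{rational hyperplane} in it is a set $\{v:v(m)=0\}$ with
$0\ne m\in\Lambda(f)$. A statement holds for \defem{general} $v$ if it holds outside
finitely many rational hyperplanes. We write $\End(\R)$ for the $\Q$-linear maps
$\R\to\R$, and we restrict and extend $\Q$-linear maps without comment.

For $f=\sum_{a\in A}\kappa_at^a\in\M$ and $v,w\in V(f)$, let $A_w$ be the subset of
$A$ on which $w$ is least. The \defem{specialisation} $f_v$ and the \defem{face}
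$\ini_wf$ are obtained from
\[
 \sum_{a\in A}\kappa_at^{v(a)}\qquad\text{and}\qquad\sum_{a\in A_w}\kappa_at^a
\]
respectively, by shifting the least exponent to $0$. An element has finitely many
faces. Those with $w\ne0$ are called \defem{proper}, and they have smaller rank.

Both operations are multiplicative and preserve the set of all $f_p$. As
$f_v(1)=f(1)$, we get $f_v\in\M$. The number $(\ini_wf)(1)$ is nonzero, because
$\ini_wf$ divides some $f_p$. It is therefore the lowest coefficient of the positive
function $f_w$, and so $\ini_wf\in\M$ as well. This also shows that the shift in the
definition of $f_v$ is by $\min_Av$. Both operations preserve $\M_0$, and for
$\lambda,w\in\End(\R)$
\begin{equation}\label{eq:compose}
 (f_v)_\lambda=f_{\lambda v},\qquad \ini_w(f_v)=(\ini_{wv}f)_v .
\end{equation}

Let $X(f)$ be the set of specialisations of all faces of $f$, and $X'(f)$ the set of
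specialisations of its proper faces. A face of a face is a face, so
by~\eqref{eq:compose} we have $X(g)\subset X(f)$ whenever $g\in X(f)$.

\begin{exm}\label{exm:S}
Let $S_n=1+t^{a_1}+\dots+t^{a_{n-1}}$, with $a_i>0$ linearly independent over $\Q$.
Then $X(S_n)=\{f_p:p\in\Delta_n\}$. For $n\ge3$ the element $S_n$ is irreducible in
$\Rg$. Indeed, $1+x_1^k+\dots+x_{n-1}^k$ is irreducible for every $k$ by Eisenstein's
criterion, and by~\eqref{eq:span} no other factorisations need be considered.
\end{exm}

The \defem{open-domain topology} on $\M$ is that of locally uniform convergence on
$0<t<\infty$. The weaker \defem{closed-domain topology} is that of locally uniform
convergence on $0<t<1$. Both are metrisable. A submonoid $\N$ is \defem{invariant} if
$X(f)\subset\N$ for all $f\in\N$. An additive function on an invariant $\N$ is called
\defem{continuous} if its restriction to each $X(f)$, $f\in\N$, is continuous.

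\section{Some preparatory statements}

The first lemma is a version over $\Q$ of Ritt's factorisation theorem~\cite{Ri}.

\begin{lem}\label{lem:ritt}
Every nonzero $f\in\Rg$ is the product of a cyclotomic element and finitely many
irreducible elements. The factors are unique up to units and order.
\end{lem}

\begin{proof}
An irreducible element is irreducible in every Laurent ring that contains it, so it is
a prime element of $\Rg$. It is not cyclotomic, since
$\Phi_m(x^l)=\Phi_m(x)\Phi_{ml}(x)$ for a prime number $l\nmid m$. Thus it divides no
cyclotomic element, and uniqueness follows.

For existence we may assume that $f$ is an irreducible noncyclotomic Laurent
polynomial $F(x_1,\dots,x_r)$, where $r$ is the rank of $f$. By~\eqref{eq:span}, every
factorisation of $f$ in $\Rg$ comes from a factorisation of some
$F(x_1^k,\dots,x_r^k)$. It suffices to bound the number of factors independently of
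$k$, for a longest factorisation then consists of irreducible elements.

Let $r=1$. A root $\xi$ of $F$ has Weil height $h(\xi)>0$. If $\beta^k=\xi$ and
$\beta$ has degree $d$ over $\Q(\xi)$, then its norm to $\Q(\xi)$ has height
$d\,h(\xi)/k$. By Northcott's theorem the positive heights in $\Q(\xi)$ are bounded
away from $0$. Hence so is $d/k$, which gives the bound.

Let $r\ge2$. The complex factors of $F$ are conjugate, so their Newton polytopes are
$r$-dimensional. We may thus work over $\mathbb C$ and assume that $F$ is irreducible
there, with Newton polytope $N$. The polynomial $F(x_1^k,\dots,x_r^k)$ is squarefree,
and multiplication of the variables by $k$-th roots of unity permutes its $s$
irreducible factors transitively. The Newton polytope of a factor is therefore a
translate of $(k/s)N$. Its stabiliser has order $k^r/s$, so the differences of its
exponents lie in a sublattice of that index. Hence
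$r!\,(k/s)^r\operatorname{vol}N\ge k^r/s$, that is,
$s^{r-1}\le r!\operatorname{vol}N$.
\end{proof}

From now on a \defem{prime} is an irreducible $q\in\M$ with $q(1)=1$. Every $f\in\M$
is uniquely the product of an element of $\M_0$ and a product of primes. We denote the
latter by $[f]$. A $\Q$-linear automorphism $\lambda$ of $\R$ gives an automorphism
$f\mapsto f_\lambda$ of $\M$, which permutes the primes.

Part A of the next lemma is a case of a theorem of Handelman~\cite{Ha}. We include its
proof because part B uses the same construction.

\begin{lem}\label{lem:toric}
Let $f\in\M$.

\textbf{A.} There are probability vectors $p,p'$ with $f\cdot f_{p'}=f_p$.

\textbf{B.} The set $X(f)$ is compact in the closed-domain topology, and so closed in
both topologies. The map $v\mapsto f_v$ is continuous. If $v_n\to\infty$ in $V(f)$,
then $(f_{v_n})$ has no open-domain limit point, and its closed-domain limit points
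lie in $X'(f)$.
\end{lem}

\begin{proof}
Write $f=\sum_{a\in A}\kappa_at^a$. Let $T$ be the compact set of those $y\in[0,1]^A$
with $\max y_a=1$ that satisfy
\begin{equation}\label{eq:binom}
 y_{a_1}\cdots y_{a_k}=y_{a'_1}\cdots y_{a'_k}\qquad\text{whenever}\quad
 a_1+\dots+a_k=a'_1+\dots+a'_k .
\end{equation}
We claim that $T$ consists of the points
\[
 y_a=2^{-(v(a)-\min_{A_w}v)}\quad(a\in A_w),\qquad y_a=0\quad(a\notin A_w),
\]
with $v,w\in V(f)$. These points clearly lie in $T$. Conversely, let $y\in T$, and let
$A_w$ be the set of exponents in the least face of the Newton polytope that contains
the support of $y$. The barycentre of the support is relatively interior to this face,
so it is a convex combination of all points of $A_w$ with positive rational weights.
By~\eqref{eq:binom} the support equals $A_w$. By~\eqref{eq:binom} again, $\log y_a$
respects all rational affine dependencies in $A_w$, so it is an affine function of
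$a$. This proves the claim.

Thus $y\mapsto\sum\kappa_ay_a^s$, where $t=2^{-s}$ and $s>0$, maps $T$ onto $X(f)$,
continuously for the closed-domain topology. Putting $s=1$ we see that the linear form
$\ell(y)=\sum\kappa_ay_a$ is positive on $T$, say $\ell\ge\delta>0$.

\textbf{A.} Finitely many of the equations~\eqref{eq:binom} imply the others. Let
$\beta$ be the sum of the squares of the corresponding binomials, brought to a common
degree $d\ge1$ by powers of $\sigma=\sum y_a$. For large $L$ the form
$\ell\sigma^{d-1}+L\beta$ is positive on the simplex $\{y\ge0,\ \sigma=1\}$. By
P\'olya's theorem \cite[Theorem~56]{HLP}, its product with some $\sigma^N$ has
nonnegative coefficients. The substitution $y_a=t^a$ sends $\beta$ to $0$, so
$f\cdot(\sum_At^a)^{N+d-1}$ has nonnegative coefficients. It remains to clear
denominators.

\textbf{B.} Compactness has been shown, and continuity is clear from
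$f_v=\sum\kappa_at^{v(a)-\min_Av}$. If $v_n\to\infty$, then
$\max_Av_n-\min_Av_n\to\infty$. There is no open-domain limit point because
$f_v(2)\ge\delta\,2^{\max_Av-\min_Av}$. Every limit of the corresponding points of $T$
has a zero coordinate, and so gives an element of $X'(f)$.
\end{proof}

\begin{rmk}\label{rmk:param}
By part B, a function $H$ is open-domain continuous on $X(f)$ if and only if
$v\mapsto H(g_v)$ is continuous on $V(g)$ for every face $g$ of $f$.
\end{rmk}

\begin{lem}\label{lem:three}
Let $H$ be additive on an invariant submonoid that contains $g$ and $h$. If $H$ is
continuous on two of the sets $X(g)$, $X(h)$, $X(gh)$, then it is continuous on the
third.
\end{lem}

\begin{proof}
Faces and specialisations are multiplicative. In the open-domain case the claim
therefore follows from Remark~\ref{rmk:param}. In the closed-domain case, a convergent
sequence in any of the three sets is part of a sequence of triples $(g_n,h_n,g_nh_n)$
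in $X(g)\times X(h)\times X(gh)$. By compactness, every subsequence of these has a
further subsequence converging to a triple of the same shape. Now use additivity.
\end{proof}

\begin{prn}\label{prn:dictionary}
The formula $H(f_p)=H(p)$ gives a bijection between additive entropies and additive
functions on $\M$. It preserves continuity in both directions.
\end{prn}

\begin{proof}
If $f\cdot f_{p'}=f_p$ we must put $H(f)=H(p)-H(p')$. By~\eqref{eq:add} this is well
defined and additive, and by Lemma~\ref{lem:toric}A it covers all of $\M$.

An entropy is continuous exactly when it is continuous on every $X(S_n)$. In the
open-domain case this is Remark~\ref{rmk:param}. In the closed-domain case it holds
because $p\mapsto f_p$ is a continuous surjection $\Delta_n\to X(S_n)$ of compact
spaces. Every $X(f_p)$ lies in some $X(S_n)$, and Lemma~\ref{lem:three} then gives
continuity on every $X(f)$.
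\end{proof}

\begin{prn}\label{prn:cocycle}
The formula $c(n,a)=H(f_{\g(n,a)})$ gives a bijection between additive functions on
$\M_0$ and cocycles. It preserves continuity in both directions.
\end{prn}

\begin{proof}
We have $f_{\g(n,0)}=n$, and $f_{\g(n,a)}=(1-t^{na})/(1-t^a)$ for $a>0$. No element of
$\M_0$ has a factor $\Phi_1(t^a)$. By M\"obius inversion, each is therefore a quotient
of products of elements $f_{\g(n,a)}$. So $c$ determines $H$.

Conversely, let $c$ be a cocycle. Choose one point $a_0$ in each orbit of the positive
rationals acting on $(0,\infty)$ by multiplication, and put
\[
 \phi(\tfrac mna_0):=c(m,\tfrac{a_0}n)-c(n,\tfrac{a_0}n),\qquad
 l(\tfrac mn):=c(m,0)-c(n,0).
\]
By~\eqref{eq:cocycle} both functions are well defined, $l$ is a homomorphism, and
$c(n,a)=\phi(na)-\phi(a)$ for $a>0$. Each $f\in\M_0$ can be written as
$\rho\prod_{a>0}(1-t^a)^{k_a}$ with rational $\rho>0$ and integers $k_a$. Comparing
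lowest terms shows that this expression is unique. The required function is
$H(f):=l(\rho)+\sum k_a\phi(a)$.

Finally, $X(f_{\g(n,1)})=\{f_{\g(n,a)}:a\ge0\}\cup\{1\}$, and continuity on these sets
is precisely continuity of $c$. Lemma~\ref{lem:three} extends it to every $X(f)$,
$f\in\M_0$.
\end{proof}

We turn to arithmetic, and quote three theorems. For a Laurent polynomial $F$ in $r$
variables and $u\in\R^r$, write $F(t^u)=F(t^{u_1},\dots,t^{u_r})$. Call $u$
\defem{$N$-free} if $\nu\cdot u\ne0$ for all $\nu\in\Z^r$ with $0<\max|\nu_i|\le N$.
The Mahler measure of $F$ is the geometric mean of $|F|$ on the unit torus.
\begin{itemize}
\item (Boyd~\cite{B}.) A nonzero Laurent polynomial with integer coefficients has
 Mahler measure greater than $1$, unless it is $\pm$ a monomial times a product of
 cyclotomic polynomials evaluated at monomials.
\item (Lawton~\cite{La}.) The Mahler measure of $F(t^a)$ tends to that of $F$ when
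 $a\in\Z^r$ is $N$-free and $N\to\infty$.
\item (Bombieri and Zannier \cite[Appendix]{Sch}; see also \cite{BMZ} and
 \cite[Theorem~2.2]{ASZ}.) If $F,G$ are coprime Laurent polynomials over $\Q$, then
 there is $N$ such that, for every $N$-free $a\in\Z^r$, all common nonzero roots of
 $F(t^a)$ and $G(t^a)$ are roots of unity.
\end{itemize}
To pass to real exponents we use a simple fact. Given finitely many nonzero reals,
there is a $\Q$-linear map $\R\to\Q$ that sends each of them to a nonzero integer.

\begin{lem}\label{lem:noncyc}
If $q$ is a prime, then $q_v$ is not cyclotomic for general $v\in V(q)$.
\end{lem}

\begin{proof}
In suitable rational coordinates on $V(q)$ we have $q_v=F(t^v)$ up to a unit, where
$F$ is a noncyclotomic Laurent polynomial with coprime integer coefficients. By the
theorems of Boyd and Lawton, there is $N$ such that $F(t^a)$ has Mahler measure greater
than $1$ for every $N$-free integer vector $a$. Enlarging $N$, we may assume that
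$F(t^a)$ has the same coefficients as $F$. A cyclotomic element of $\Z[t^{\pm1}]$ with
coprime coefficients has measure $1$, so $F(t^a)$ is not cyclotomic.

If $v$ is real and $N$-free, choose a $\Q$-linear $\lambda\colon\R\to\Q$ such that
$\lambda v$ is integral and $N$-free. Then $(q_v)_\lambda$ is not cyclotomic, and hence
neither is $q_v$.
\end{proof}

The next lemma says that a common prime at a general parameter is always inherited
from a common prime with $f$ itself.

\begin{lem}\label{lem:inherit}
Let $f,g\in\M$. The following holds for general $v\in V(f)$ and all $w\in V(g)$. If
$f_v$ and $g_w$ share a prime, then there are $w'\in V(g)$ and $\lambda\in\End(\R)$
such that $f$ and $g_{w'}$ share a prime and
\[
 v=\lambda|_{\Lambda(f)},\qquad w=\lambda w'.
\]
\end{lem}

\begin{proof}
Bases of $\Lambda(f)$ and $\Lambda(g)$ identify $V(f)\times V(g)$ with some $\R^k$, on
which $\End(\R)$ acts coordinatewise. Let $Y$ be the set of pairs $(v,w)$ for which
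$f_v$ and $g_w$ share a prime. We claim that, for every subspace $W\subset\R^k$
defined over $\Q$, the set $Y\cap W$ is covered by finitely many sets $\End(\R)\,y$
with $y\in Y$.

We use induction on $d=\dim W$. For $d=0$ the intersection is empty. For $d>0$, choose
rational coordinates $u\in\R^d$ on $W$ in which $f_v=F(t^u)$ and $g_w=G(t^u)$ up to
units, with Laurent polynomials $F,G$. Let $u^0$ have coordinates linearly independent
over $\Q$, so that $W=\End(\R)\,u^0$. If $u^0\in Y$, we are done.

Otherwise write $F=DF_1$ and $G=DG_1$ with $F_1,G_1$ coprime. By Lemma~\ref{lem:ritt}
the element $D(t^{u^0})$ is cyclotomic, and therefore so is every $D(t^u)$. Let $N$ be
the Bombieri--Zannier constant of $F_1,G_1$, and suppose that some $u\in Y\cap W$ is
$N$-free. A prime $q$ then divides both $F_1(t^u)$ and $G_1(t^u)$. Using
Lemma~\ref{lem:noncyc}, choose a $\Q$-linear $\lambda\colon\R\to\Q$ such that
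$a=\lambda u$ is integral and $N$-free, $q_\lambda$ is not cyclotomic, and $\lambda$ is
integral on the exponents of $q$ and of the two cofactors. The polynomial $q_\lambda$
has a nonzero root that is not a root of unity. This is a common root of $F_1(t^a)$
and $G_1(t^a)$, a contradiction. So $Y\cap W$ lies in finitely many hyperplanes of $W$
defined over $\Q$, and the claim follows.

Taking $W=\R^k$, we cover $Y$ by finitely many sets $\End(\R)(v_i,w_i)$ with
$(v_i,w_i)\in Y$. If $v_i$ is not injective, then $\End(\R)\,v_i$ lies in a rational
hyperplane of $V(f)$, which we exclude. If $v_i$ is injective, extend it to an
automorphism $\mu$ of $\R$. The pair $(\mu^{-1}v_i,\mu^{-1}w_i)$ belongs to $Y$ and
generates the same set, and its first entry is the inclusion $\Lambda(f)\subset\R$. We
take $w'=\mu^{-1}w_i$.
\end{proof}

\section{The main result}

We shall build $\M$ from $\M_0$ by adjoining the specialisations of one prime at a
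time. A conjecture of Schinzel (see \cite[Conjecture~2.1]{AS}) predicts that $[q_v]$
is again a prime for general $v$. We do not assume it. We treat $[q_v]$ as an
indivisible block, and allow a later step to split it.

\begin{dfn}
A submonoid $\N\subset\M$ is \defem{admissible} if
\begin{enumerate}
\item it is generated by $\M_0$ and a set of \defem{blocks}, which are nonempty
 products of primes, no two of them sharing a prime;
\item there is a finite set $\mathcal F$, called a \defem{frame}, such that
 $X(f)\subset\N$ for $f\in\mathcal F$, and every block equals $[h]$ for some
 $h\in X(f)$, $f\in\mathcal F$.
\end{enumerate}
\end{dfn}

The monoid $\M_0$ is admissible, with no blocks and the empty frame. An admissible
monoid is invariant, since faces and specialisations are multiplicative and preserve
$\M_0$. If one of its elements shares a prime with a block, then the block divides
that element. Automorphisms of $\R$ preserve the monoid, and so they permute its
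blocks.

Fix an admissible $\N$ and a prime $q\notin\N$. There are two cases.
\begin{itemize}
\item In the \defem{free case} $q$ divides no block. We put $b:=q$.
\item In the \defem{splitting case} $q$ divides a block, which we call $b$.
\end{itemize}
Write $b=q_1^{e_1}\cdots q_k^{e_k}$ with distinct primes $q_i$ and $q_1=q$. Put
$\Lambda=\Lambda(b)$, $V=V(b)$ and $q_{i,v}=(q_i)_v$. In both cases,
\begin{equation}\label{eq:auto}
 \text{an automorphism of $\R$ that carries some $q_j$ to some $q_i$ fixes $b$.}
\end{equation}
It follows that $\Lambda(q_i)=\Lambda$ for every $i$. Otherwise an automorphism could
fix $\Lambda(q_i)$ pointwise and move a point of $\Lambda$ out of $\Lambda$. The group
\[
 \Gamma:=\{\gamma\in GL(\Lambda):b_\gamma=b\}
\]
is finite, because it permutes the differences of the exponents of $b$, and these span
$\Lambda$. It permutes the $q_i$, and it acts on $V$ by $v\mapsto v\gamma$.

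\begin{lem}\label{lem:cell}
There are a $\Gamma$-invariant finite union $E\subset V$ of rational hyperplanes and a
union $U$ of connected components of $V\setminus E$ with the following properties.
\begin{enumerate}[\upshape(a)]
\item The elements $q_{i,v}$, for $1\le i\le k$ and $v\in U$, are not cyclotomic, and
 no two of them share a prime. Every $q_{i,v}$ with $v\notin E$ equals one of them.
\item None of them shares a prime with an element of
 \[
  Z:=\bigcup_i\bigl(\{q_{i,w}:w\in E\}\cup X'(q_i)\bigr).
 \]
\item Let $v\notin E$. In the free case $b_v$ shares no prime with any block of $\N$.
 In the splitting case $[b_v]$ is a block of $\N$.
\end{enumerate}
Moreover, $Z$ is a finite union of sets $X(g)$, with each $g$ of smaller rank than $q$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:noncyc} to each $q_i$. Apply Lemma~\ref{lem:inherit} to the pairs
$(q_i,g)$ with $g$ a face of some $q_j$, and to the pairs $(b,g)$ with $g$ a face of an
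element of the frame. Choose $m\in\Lambda$ with trivial stabiliser in $\Gamma$. Let $E$
be the union of all hyperplanes excluded by these lemmas, the hyperplanes
$v(m)=v(\gamma m)$ for $\gamma\ne1$, and all their images under $\Gamma$. Put
\[
 U:=\{v\notin E: v(m)<v(\gamma m)\text{ for all }\gamma\ne1\}.
\]
For each $v\notin E$ there is exactly one $\gamma$ with $v\gamma\in U$.

Let $v\notin E$, and suppose that $q_{i,v}$ shares a prime with $g_w$, where $g$ is a
face of $q_j$. Take $w'$ and $\lambda$ from Lemma~\ref{lem:inherit}. Then $q_i$ divides
$g_{w'}$, so $\Lambda\subset w'(\Lambda(g))$ by~\eqref{eq:span}. Comparing dimensions,
we find that $g=q_j$ and $w'\in GL(\Lambda)$. So $g_{w'}$ is a prime and equals $q_i$,
and $w'\in\Gamma$ by~\eqref{eq:auto}. Finally $w=\lambda w'=vw'$. In particular the
face $g$ is not proper and $w\notin E$, which gives (b). If $v$ and $w$ both lie in
$U$, then $w'=1$, so $v=w$ and $i=j$. This gives the first sentence of (a). The second
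holds because $\Gamma$ permutes the $q_i$.

Next suppose that $v\notin E$ and that $b_v$ shares a prime with a block. Write this
block as $[g_w]$, with $g$ a face of an element of the frame. By
Lemma~\ref{lem:inherit}, $b$ shares a prime with $g_{w'}\in\N$. In the free case this
is impossible. In the splitting case $b$ divides $g_{w'}$, and applying $\lambda$ we
see that $b_v$ divides $g_w$. But in that case $b_v$ is a noncyclotomic element of
$\N$, so it is divisible by some block, and we have just shown that $[b_v]$ divides
that block. This proves (c).

For each hyperplane $\{v:v(m')=0\}$ in $E$, choose $z\in V$ with kernel $\Q m'$, so
that the hyperplane is $\End(\R)\,z$. By~\eqref{eq:compose}, $Z$ is the union of the
sets $X(q_{i,z})$ and the sets $X(g)$ with $g$ a proper face of some $q_i$.
\end{proof}

Suppose that $E$ and $U$ are as in Lemma~\ref{lem:cell}, and that in addition
$Z\subset\N$. Let $\N'$ be the monoid whose blocks are the $[q_{i,v}]$, $v\in U$,
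together with all blocks of $\N$ other than the $[b_v]$, $v\in U$. By (a) and (c) it is
admissible, with frame $\mathcal F\cup\{q_1,\dots,q_k\}$, and it contains $\N$ and $q$.
We call it an \defem{elementary extension} of $\N$. Put
\[
 C^i:=\{q_{i,v}:v\in U\},\qquad
 C:=\begin{cases}C^1&\text{in the free case,}\\
 C^2\cup\dots\cup C^k&\text{in the splitting case,}\end{cases}
\]
and $\partial C:=\overline C\setminus C$. By (a) and (c), the set $C$ is disjoint from
$\N$.

\begin{prn}\label{prn:step}
Let $\N\subset\N'$ be an elementary extension.

\textbf{A.} Each map $U\ni v\mapsto q_{i,v}\in C^i$ is a homeomorphism, and $C$ is the
topological disjoint union of its parts $C^i$. The set
$\partial C=\overline C\cap Z$ is closed.

\textbf{B.} An additive function on $\N$ and an arbitrary function on $C$ have exactly
one common additive extension $H$ to $\N'$.

\textbf{C.} Suppose that the additive function on $\N$ is continuous. Then its
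restriction to $Z$ is continuous, and $H$ is continuous if and only if its restriction
to $\overline C$ is.
\end{prn}

\begin{proof}
\textbf{A.} By Lemmas~\ref{lem:toric}B and~\ref{lem:cell}, the set $Z$ is closed, the
sets $C^1,\dots,C^k,Z$ are pairwise disjoint, and the maps in question are continuous
bijections. Suppose that $q_{i,v_n}\to g$ with $v_n\in U$. If a subsequence of $(v_n)$
tends to a point of $E$ or to infinity, then $g\in Z$. Otherwise $(v_n)$ is bounded,
and each of its limit points $v$ lies in $U$ and satisfies $q_{i,v}=g$. Then $(v_n)$
converges in $U$. All the assertions follow.

\textbf{B.} The monoid $\N'$ is the direct product of $\M_0$ and the free commutative
monoid on its blocks. So an additive function on it is freely specified by its
restriction to $\M_0$, its values on the retained blocks, and the values $H(q_{i,v})$,
$v\in U$. In the free case there is nothing more to prove. In the splitting case,
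agreement with the given function on the removed blocks means that
\begin{equation}\label{eq:split}
 e_1H(q_{1,v})=H(b_v)-\sum_{i\ge2}e_iH(q_{i,v})\qquad(v\in U).
\end{equation}
This determines $H$ on $C^1$.

\textbf{C.} The set $Z$ is a finite union of closed sets $X(g)\subset\N$, so $H$ is
continuous on it. If $H$ is continuous, then it is continuous on
$\overline C\subset\bigcup_iX(q_i)$.

Conversely, let $H$ be continuous on $\overline C$. We first check that, in the
splitting case, it is also continuous on $\overline{C^1}\subset C^1\cup Z$. Only
sequences $q_{1,v_n}\to g_1$ with $v_n\in U$ need attention. By Lemma~\ref{lem:toric}B
we may pass to a subsequence along which $q_{i,v_n}\to g_i\in\overline{C^i}$ for every
$i$. (In the open-domain case $(v_n)$ is bounded, because $\Lambda(q_1)=\Lambda$. In
the closed-domain case we use compactness.) Then $b_{v_n}\to\prod g_i^{e_i}$ in
$X(b)\subset\N$, and~\eqref{eq:split} gives $H(q_{1,v_n})\to H(g_1)$.

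In both cases, therefore, $H$ is continuous on
$Z\cup\overline{C^1}\cup\dots\cup\overline{C^k}$, a finite union of closed sets. This
union contains every $X(q_i)$, and so every $X(q_{i,v})$. By Lemma~\ref{lem:three},
$H$ is continuous on each $X([q_{i,v}])$, and then on each $X(f)$, $f\in\N'$.
\end{proof}

It remains to arrange that $Z\subset\N$. We first adjoin primes of lower rank, taking
care not to destroy property (c). Call a set $\Pi$ of primes \defem{stable} for $\N$ if
\begin{enumerate}[(S1)]
\item for $q\in\Pi$, all primes dividing elements of $X(q)$ lie in $\Pi$;
\item each block of $\N$ has either all or none of its primes in $\Pi$.
\end{enumerate}
The set of all primes is always stable.

\begin{lem}\label{lem:chain}
Let $\N$ be admissible, $\Pi$ stable for $\N$, and $q\in\Pi$. There is a finite chain
of elementary extensions from $\N$ to a monoid that contains $q$, such that all blocks
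created or removed are products of primes in $\Pi$, and all elements added to the frame
have rank at most that of $q$.
\end{lem}

\begin{proof}
Note that $\Pi$ remains stable along such a chain. We use induction on the rank of
$q$; there are no primes of rank $0$. We may assume that $q\notin\N$. Take $b$, $E$,
$U$ and $Z$ as in Lemma~\ref{lem:cell}. By (S2), all the $q_i$ lie in $\Pi$. Let
$\Pi_Z$ be the set of primes dividing elements of $Z$. It satisfies (S1), and it is
contained in $\Pi$. We define a set $\Pi'\subset\Pi$ that is stable for $\N$.

In the splitting case let $\Pi':=\Pi_Z$. Since $\Lambda(q_i)=\Lambda$, this is also the
set of primes dividing the elements $b_w$, $w\in E$, and the elements of $X'(b)$. All
these elements belong to $\N$, so (S2) holds.

In the free case let $\Pi'$ be the union of $\Pi_Z$ and the set of those primes in
$\Pi$ that divide a block of $\N$. Then (S1) holds because $\N$ is invariant, and (S2)
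follows from (S2) for $\Pi$.

In both cases, (b) and (c) show that
\begin{equation}\label{eq:avoid}
 \text{no prime in $\Pi'$ divides any $b_v$ with $v\notin E$.}
\end{equation}

Write $Z=X(g_1)\cup\dots\cup X(g_l)$, with each $g_j$ of smaller rank than $q$. The
finitely many primes dividing the $g_j$ lie in $\Pi'$ and have smaller rank than $q$.
Apply the inductive hypothesis to them in turn, with the stable set $\Pi'$. We reach an
admissible $\N_1$ that contains every $g_j$, and hence contains $Z$.

By~\eqref{eq:avoid}, property (c) still holds for $\N_1$. The inclusion
$\Lambda\subset\R$ is a point of $V\setminus E$, so $q\notin\N_1$, and the pair
$(\N_1,q)$ falls under the same case with the same $b$. Properties (a) and (b) do not
involve the monoid. The sets $E$ and $U$ therefore define an elementary extension of
$\N_1$, which completes the chain.
\end{proof}

We can now state the description. By Proposition~\ref{prn:dictionary}, additive
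entropies are regarded as functions on $\M$.

\begin{thm}\label{thm:main}
There are invariant submonoids $\M_0\subset\M_1\subset\cdots$ with union $\M$, and sets
$C_j\subset\M_j\setminus\M_{j-1}$, $j\ge1$, with the following properties for either
notion of continuity.
\begin{enumerate}
\item Each $C_j$ is homeomorphic to a finite, possibly empty, disjoint union of open
 convex polyhedral cones. The set $\partial C_j=\overline{C_j}\setminus C_j$ is closed
 and lies in $\M_{j-1}$.
\item For any cocycle $c$ and any functions $h_j\colon C_j\to\R$, there is exactly one
 additive entropy $H$ with
 \[
  H(\g(n,a))=c(n,a),\qquad H|_{C_j}=h_j\quad(j\ge1).
 \]
 Its values on $\M_{j-1}$, and so on $\partial C_j$, depend only on
 $c,h_1,\dots,h_{j-1}$.
\item The entropy $H$ is continuous if and only if $c$ is continuous and, for every
 $j$, the function equal to $h_j$ on $C_j$ and to $H$ on $\partial C_j$ is continuous
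 on $\overline{C_j}$.
\item If $c,h_1,\dots,h_{j-1}$ satisfy these conditions, then $H|_{\partial C_j}$ is
 continuous. Hence there is an $h_j$ that satisfies its condition, and it can be chosen
 to agree with any given continuous function on a compact subset of $C_j$.
\item For each $n\ge3$ there are an index $j(n)$ and a symmetric finite union
 $E_n\subset\Delta_n^\circ$ of hypersurfaces $p_1^{k_1}\cdots p_n^{k_n}=1$, with
 $0\ne k\in\Z^n$ and $\sum k_i=0$, such that
 \[
  C_{j(n)}=\{f_p/n: p\in\Delta_n^\circ\setminus E_n\}.
 \]
 For these $p$ we have $H(p)=c(n,0)+h_{j(n)}(f_p/n)$.
\end{enumerate}
\end{thm}

\begin{proof}
Up to automorphisms of $\R$ there are only countably many primes, since each is given
by a Laurent polynomial over $\Q$. Fix a list of representatives. Starting from $\M_0$,
we build a chain of elementary extensions in stages $n=3,4,\dots$. At stage $n$ we use
Lemma~\ref{lem:chain} to adjoin first the prime $S_n/n$, and then those of the first
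$n$ listed primes that have rank at most $n-1$. Let $\M_j$ be the resulting monoids and
$C_j$ the corresponding sets $C$. The monoids are invariant, so their union contains
every prime and equals $\M$.

Assertions (1)--(4) follow by induction on $j$ from Propositions~\ref{prn:cocycle}
and~\ref{prn:step}. The last sentence of (4) is Tietze's theorem in the metrisable
space $\overline{C_j}$.

At the start of stage $n$, every element of the frame has rank less than $n-1$, and
hence so does every block. The prime $S_n/n$ has rank $n-1$, so it falls under the free
case. By the proof of Lemma~\ref{lem:chain}, it is adjoined by an extension with
$C=\{(S_n)_v/n:v\notin E\}$. Assign to $v$ the probability vector $p$ proportional to
$(1,2^{-v(a_1)},\dots,2^{-v(a_{n-1})})$. This identifies $V(S_n)$ with
$\Delta_n^\circ$, the element $(S_n)_v$ with $f_p$, the group $\Gamma$ with the
permutations of coordinates, and rational hyperplanes with hypersurfaces of the stated
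shape. This gives (5).
\end{proof}

\begin{thm}\label{thm:lusin}
Let $\psi$ be a symmetric real function on $\bigcup_n\Delta_n^\circ$ that is Lebesgue
measurable on each simplex, and let $\varepsilon_2,\varepsilon_3,\dots$ be positive.
There is a closed-domain continuous additive entropy $H$ such that, for every $n\ge2$,
we have $H(\frac1n,\dots,\frac1n)=\log n$, and $H=\psi$ on $\Delta_n^\circ$ outside a
set of measure less than $\varepsilon_n$.
\end{thm}

\begin{proof}
Put $E_2=\{(\frac12,\frac12)\}$. By Lusin's theorem there are compact symmetric sets
$K_n\subset\Delta_n^\circ\setminus E_n$, with complements of measure less than
$\varepsilon_n$, on which $\psi$ is continuous.

Up to order, $K_2=\{\g(2,a):a\in J\}$ for a compact $J\subset(0,\infty)$. Extend
$a\mapsto(\psi-R_1)(\g(2,a))$ from $J$ to a continuous function $\eta$ with compact
support in $(0,\infty)$. Let $\phi$ be a continuous function with compact support that
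equals $\sum_{k\ge1}\eta(2^{-k}a)$ on a bounded interval containing $J$ and $2J$. Then
$\phi(2a)-\phi(a)=\eta(a)$ on $J$. By Example~\ref{exm:phi},
\[
 c(n,a):=R_1(\g(n,a))+\phi(na)-\phi(a)
\]
is a closed-domain continuous cocycle. It satisfies $c(n,0)=\log n$, and
$c(2,a)=\psi(\g(2,a))$ on $J$.

Now choose the $h_j$ one after another by Theorem~\ref{thm:main}(4). At step $j(n)$
prescribe the values $\psi(p)-\log n$ on the compact set $\{f_p/n:p\in K_n\}$.
\end{proof}

\section{Final remarks}

The entropies of Theorem~\ref{thm:lusin} need not be nonnegative, nor largest at the
uniform vector. We show that these requirements do not restore rigidity. Put
$\zeta_p(s)=\sum p_i^s$ for complex $s$.

\begin{thm}\label{thm:bounded}
Let $0<\alpha<1$ and $n\ge3$. Let $O$ be the set of those
$p\in\Delta_n^\circ\setminus E_n$ for which $\zeta_p$ has a zero with
$\alpha<\re s<1$. Then $O$ is open and contains almost every $p$ with
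$p_{\max}\le\frac12$.

For each compact symmetric $K\subset O$ there is $\varepsilon>0$ such that every
continuous symmetric $\psi\colon K\to\R$ with $|\psi-R_\alpha|\le\varepsilon$ extends
to a closed-domain continuous additive entropy $H$ satisfying
\[
 0\le H(p)\le H(\tfrac1m,\dots,\tfrac1m)=\log m\qquad(p\in\Delta_m,\ m\ge1).
\]
\end{thm}

\begin{proof}
We use the closed-domain topology throughout.

\textbf{I.} The set $O$ is open by Hurwitz's theorem. Suppose that
$p_{\max}\le\frac12$ and that the numbers $\log(p_j/p_1)$, $j\ge2$, are linearly
independent over $\Q$. Fix $\sigma\in(\alpha,1)$. The largest of the numbers
$p_j^\sigma$ is at most the sum of the others, so $\sum\theta_jp_j^\sigma=0$ for some
$\theta_j$ of modulus $1$ with $\theta_1=1$. By Kronecker's theorem there are reals
$\tau_k$ such that $p_1^{-i\tau_k}\zeta_p(s+i\tau_k)\to\sum\theta_jp_j^s$ locally
uniformly. The limit vanishes at $\sigma$ but not identically, so $p\in O$ by Hurwitz's
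theorem.

\textbf{II.} Let $\chi\ge0$ be continuous, with compact support in the strip
$\alpha<\re s<1$. For $f\in\M$ let $\omega(f)$ be the sum of $\chi(s)$ over the zeros
of $s\mapsto f(2^{-s})$, counted with multiplicity. Then $\omega$ is additive and
nonnegative. It vanishes on $\M_0$, where all zeros are imaginary. It is continuous,
because the nonzero functions $\sum\kappa_ay_a^s$ from the proof of
Lemma~\ref{lem:toric} depend continuously on $y\in T$, locally uniformly in $\re s>0$.
By compactness we may choose $\chi$ so that $\omega(f_p)\ge1$ for $p\in K$.

Consider a half-plane or strip $G$, a compact subset of it, and a point $s_0\in G$. By
Jensen's formula, a bounded holomorphic function $F$ on $G$ has at most
$\mathrm{const}\cdot\log(\sup_G|F|/|F(s_0)|)$ zeros in that subset, with a constant
independent of $F$. For $p\in\Delta_m^\circ$ we apply this twice. On $\re s>\alpha$ we
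have $|\zeta_p|\le\zeta_p(\alpha)$ and $\zeta_p(1)=1$. On $0<\re s<1$ the function
$m^{s-1}\zeta_p(s)$ is bounded by $1$, and its logarithm at $\alpha$ is
$-(1-\alpha)(\log m-R_\alpha(p))$. So there is $\varepsilon>0$, independent of $m$ and
$p$, such that
\begin{equation}\label{eq:jensen}
 \varepsilon\,\omega(f_p)\le\min\{R_\alpha(p),\ \log m-R_\alpha(p)\}.
\end{equation}

\textbf{III.} We construct a continuous additive $D$ on $\M$ with $|D|\le\omega$ and
$D=(\psi-R_\alpha)/\varepsilon$ on $K$. By~\eqref{eq:jensen}, the entropy
$H=R_\alpha+\varepsilon D$ will have the required properties.

Put $D=0$ on $\M_0$, and suppose that $D$ is defined on $\M_{j-1}$. We use the notation
of Proposition~\ref{prn:step}. For each $i$, extend $D$ from $\overline{C^i}\cap Z$ to
a continuous function $d_i$ on $\overline{C^i}$. If $j=j(n)$, include the values
prescribed on $K$. After truncation we have $|d_i|\le\omega$, and no prescribed value
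has changed. In the free case take $h_j=d_1$.

In the splitting case regard $d_i$ and $\omega_i:=\omega(q_{i,v})$ as functions of
$v\in U$, and put $r(v)=D(b_v)-\sum e_id_i(v)$. If $v$ tends to a point of $E$ or to
infinity, then all limit points of the $q_{i,v}$ lie in $Z$, and additivity on
$\M_{j-1}$ gives $r(v)\to0$. Where $r\ne0$, replace $d_i$ by
\[
 d_i+r\,\frac{\omega_i-d_i\operatorname{sgn}r}
 {\sum_le_l(\omega_l-d_l\operatorname{sgn}r)} .
\]
The denominator is at least $|r|$, because $|D(b_v)|\le\sum e_l\omega_l$. So the new
functions still satisfy $|d_i|\le\omega_i$. The corrections are bounded by $|r|$, so the
new functions are continuous and have the same boundary values. They satisfy
$\sum e_id_i=D(b_v)$. Take $d_2,\dots,d_k$ as $h_j$. Then $D=d_1$ on $C^1$,
by~\eqref{eq:split}.

In either case $|D|\le\omega$ on the new blocks, and hence on $\M_j$.
\end{proof}

In particular such an $H$ can be nowhere differentiable on an open set. So the Schur
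concavity in the characterisation of mixtures of R\'enyi entropies cannot be replaced
by continuity, nonnegativity and maximality at the uniform vector.

For three outcomes the exceptional set can be found explicitly: only the geometric
vectors are constrained.

\begin{prn}\label{prn:three}
A continuous symmetric function $\psi$ on $\Delta_3$ extends to a closed-domain
continuous additive entropy if and only if there is a closed-domain continuous cocycle
$c$ with $\psi(\g(n,a))=c(n,a)$ for $n=1,2,3$ and all $a\ge0$.
\end{prn}

\begin{proof}
Necessity is clear. For sufficiency, consider $f=1+t^a+t^b$ with $0<a<b$ and $b\ne2a$.
It is not palindromic, so it is not cyclotomic. We claim that if it shares a prime with
$f'=1+t^{a'}+t^{b'}$, where $0\le a'\le b'$, then $f=f'$.

By Lemma~\ref{lem:noncyc} and the density of rational points, there is a specialisation
with integer exponents that preserves all equalities and strict inequalities among
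$0,a,b,a',b'$ and keeps the common prime noncyclotomic. So we may assume that the
exponents are integers. The roots of $f$ are algebraic units, while those of
$2+t^{b'}$ and $1+2t^{b'}$ are not. Hence $0<a'<b'$, and also $b'\ne2a'$.

By Ljunggren's theorem~\cite{Lj}, $f$ equals $Q$ or $(1+t^e+t^{2e})Q$, where $Q$ is
monic and irreducible in $\Q[t]$ and $e=\gcd(a,b)$. The same holds for $f'$, with the
same $Q$. The value $Q(1)$, which is $3$ or $1$, tells us which form occurs. In the
second form, $e$ is the greatest common divisor of the exponents of $Q$. Indeed, if $Q$
were a polynomial in $t^{de}$ with $d\ge2$, then $t^eQ$ and $(1+t^{2e})Q$ would have no
exponent in common and at least two terms each. Thus $Q$ determines $f$, and the claim
follows.

We may therefore begin the chain in Theorem~\ref{thm:main} with two elementary
extensions of the free kind. The first adjoins $(2+t)/3$, with $E=\{0\}$. Its nonconstant
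specialisations $(2+t^a)/3$ and $(1+2t^a)/3$ are distinct primes, by Eisenstein's
criterion. The second adjoins $S_3/3$, with $E$ given by the equations $p_i=p_j$ and
$p_ip_j=p_l^2$ for $\{i,j,l\}=\{1,2,3\}$, and with $U=\{p_1>p_2>p_3\}\setminus E$.
Properties (a)--(c) follow from the claim, and $Z\subset\M_1$. The cocycle $c$ and the
functions $f_p/3\mapsto\psi(p)-c(3,0)$ on $C_1$ and $C_2$ satisfy the continuity
conditions. The remaining $h_j$ exist by Theorem~\ref{thm:main}(4).
\end{proof}

For instance, with $c=0$ we see that
\[
 p_1p_2p_3\,(p_1p_2-p_3^2)(p_2p_3-p_1^2)(p_3p_1-p_2^2),
\]
multiplied by any continuous symmetric function, is the restriction to $\Delta_3$ of a
closed-domain continuous additive entropy.

We return to partitions of a nonatomic probability space, with continuity meant in the
open-domain sense of~\cite{PS}. By \cite[Theorem~2]{PS} and the remarks in Section~4 of
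that paper, formula~\eqref{eq:PS} gives a bijection between continuous additive
partition entropies and pairs $(H,\m)$. Here $H$ is an open-domain continuous additive
entropy, and $\m\ll P$ is a finite signed measure with $\m(\Omega)=0$. Combining this
with Theorem~\ref{thm:main} gives the full list.

\begin{crr}
The continuous additive partition entropies of a nonatomic probability space correspond
bijectively to the following data: a finite signed measure $\m\ll P$ with
$\m(\Omega)=0$, an open-domain continuous cocycle $c$, and a sequence of functions
$h_j$ on the sets $C_j$ satisfying the conditions of Theorem~\ref{thm:main}(3) in the
open-domain topology.
\end{crr}

The sets $C_j$ depend on the order in which the primes are adjoined, and we have not
determined the least possible $E_n$ for $n\ge4$. The method also leaves open whether
differentiable additive entropies enjoy a similar freedom. Their derivatives would have
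to respect linear relations between logarithmic derivatives of the $f_p$, and unique
factorisation alone does not control such relations.

\end{document}
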